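\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Reversible Simulation Beyond the Pebble Game:\\
Fewer Erasures in the Same Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A computation of $T$ steps in $S$ bits of memory can be simulated almost
reversibly by storing checkpoints according to Bennett's pebble game. Li and
Vit\'anyi showed that room for $n$ checkpoints brings the number of erased bits
down to about $4T/2^n$. We determine the exact optimum of their game, which is
barely better. We then give simulations that outperform the game. For every
fixed deterministic Turing machine, with its input counted in $S$, and for every
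$n$ above a constant, a multitape simulator can work in the same space $nS$ and
erase only $O(T/(2^n g))$ bits. Here $g=S$ if the simulated machine has one
tape, and $g=\log\log S$ for any number of tapes. The time bound exceeds that of
Bennett's strategy by a factor $O(S^{\epsilon})$, for any fixed $\epsilon>0$. In
particular, one-tape computations with $T\le S^2$, and multitape computations
with $T\le S\log\log S$, can be simulated without any erasure in space $O(S)$
and time $O(T^{1+\epsilon})$. This refutes the conjecture of Li, Tromp and
Vit\'anyi that polynomial time reversible simulation needs space $S\log(T/S)$.
Whether linear space and polynomial time suffice for all $T$ is left open.
\end{abstract}

\section{Introduction}

By Landauer's principle, a computer gives off heat for every bit it forgets
\cite{La61}. A logically reversible computer forgets nothing, and every
computation can be made reversible \cite{Be73}. The price is memory:
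intermediate results must be kept until they can be cancelled by recomputation.
When memory is short, some of them are erased after all. It is therefore natural
to ask how few bits a simulation must erase when its memory is limited and its
running time is to stay reasonable.

The standard method cuts a computation of $T$ steps in space $S$ into $T/S$
segments of $S$ steps. One segment can be simulated reversibly in space $O(S)$
by recording its history. The machine configurations between segments are called
\emph{checkpoints}, and a pebble game prescribes when to store them and when to
cancel them \cite{Be89}. The Space-Irreversibility Trade-off of Li and Vit\'anyi
\cite[Theorem~1]{LV96} analyses this game. To cover $2^n-1$ segments without
erasure, $n$ pebbles are necessary and sufficient. One can do with $j$ pebbles
fewer by erasing $2^{j+2}-1$ checkpoints.

We improve this trade-off by an unbounded factor. The improvement comes from the
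segments. A history of $S$ steps fills the available space, but we show that
much longer stretches of a Turing machine computation can be simulated
reversibly in space $O(S)$, and in almost linear time.

\subsection{Outline of the Paper}

Throughout, the simulated machine is a fixed deterministic Turing machine with
one head per tape. The space $S$ includes its input, so a one-tape machine has no
separate input tape. The simulator may have several tapes. Constants may depend
on the machine and on $\epsilon>0$. Logarithms are binary.

{\bf The pebble game.}
To have a precise standard of comparison, Section~\ref{sec.game} solves the game
with erasures. With $n\ge2$ pebbles and $m\ge1$ erasures, the longest game that
can be won has length $(m+3)2^{n-2}-1$. So the number $2^{j+2}-1$ above can be
lowered by exactly two within the game, as long as two pebbles remain.

{\bf One tape.}
Section~\ref{sec.one}, the main technical part, shows that $t$ steps of a
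one-tape machine, for $S\le t\le S^2$, can be simulated reversibly in space
$O(S)$ and time $O(tS^\epsilon)$. In place of a history the simulator keeps a
summary of $O(S)$ bits, made of crossing sequences. From the summary it can
replay the past one narrow block of tape at a time. Each summary can be computed
both from the preceding one and from the following one, so old summaries can be
cancelled.

{\bf Many tapes.}
Section~\ref{sec.many} shows that $S\log\log S$ steps of any multitape machine
can be simulated reversibly in space $O(S)$ and time $S^{1+o(1)}$.

{\bf Space-irreversibility trade-off.}
Section~\ref{sec.trade} derives the main result, Theorem~\ref{thm.main}. Put
$g=S$ for one tape and $g=\log\log S$ otherwise. In space $nS+O(S)$ and time
$O((3/2)^nS^\epsilon T)$, it suffices to erase $T/(2^ng)$ bits, and nothing is
erased if $T\le 2^ngS$. Thus, in linear space, a one-tape computation of any
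length needs only $O(T/S)$ erased bits, where the pebble game needs $\Omega(T)$
once $T/S$ is large. We prove no lower bound outside the pebble game.

\subsection{Previous Work}

The game is due to Bennett \cite{Be89}. The erasing strategy of \cite{LV96} was
corrected in \cite{LTV98}. The number of moves is studied in \cite{Kn95,Yo26}.
Thumann and Soloveichik \cite{TS26} put prices on both moves and erasures. They
give a recurrence for the optimal cost and find the optimal cost per node of a
long game. The limiting rate of one erasure per $2^{n-2}$ nodes follows from
their work, so Section~\ref{sec.game} adds only a closed form with the exact
additive term.

Li and Vit\'anyi conjectured that their space bound $S\log(T/S)$ holds for all
reversible simulations. Lange, McKenzie and Tapp \cite{LMT00} refuted this with a
simulation in linear space and exponential time. Li, Tromp and Vit\'anyi then
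restricted the conjecture to polynomial time, with at most quadratic time in mind
\cite[Section~4 of the arXiv version]{LTV98}. The two methods were combined in
\cite{BTV01,Wi00}, giving space $O(nS)$ and time $S3^n2^{O(T/2^n)}$. This bound
is polynomial only if $2^n=\Omega(T/\log T)$, so it leaves the restricted
conjecture standing. Buhrman, Tromp and Vit\'anyi ask whether almost linear time
and almost linear space can be had together. We answer yes for $T\le gS$.

Frank and Ammer \cite{FA17} prove the bound $\Omega(S\log(T/S))$ for linear time
simulations relative to an oracle. They also give a separation for machines whose
input is not counted as space. Neither setting is ours.

Our methods borrow from the study of time versus space on irreversible machines.
Crossing sequences go back to Hennie \cite{He65}. Cutting a single tape along a
rarely crossed residue class, and recomputing blocks from crossing sequences, is
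the basis of the square-root space simulations of \cite{HU68,Pa72} and of their
polynomial time versions \cite{IM83,LL90}. Our multitape simulation uses the
block decomposition of Hopcroft, Paul and Valiant \cite{HPV77} and the pebbling
theorems of \cite{DT85,Ch13}; what we add there is to apply them to a graph so
small that exhaustive search costs almost nothing. The recent simulations of
\cite{Wi25,OA26} save more space, but they come with no polynomial time bound.

That local dependencies can lower the number of reversible pebbles is visible in
\cite{CLNV15}. For certain grid-like graphs of width $s$ and length $\ell$, that
paper proves a lower bound $\Omega(s\log(\ell/s))$ and notes that the factor
$\log(\ell/s)$, in place of $\log\ell$, is inherent. This concerns a fixed graph
and sets no limit on time. In Section~\ref{sec.one} the head movement is unknown
in advance and the time must be almost linear.

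\section{The Pebble Game with Erasures}\label{sec.game}

The game of length $\ell$ is played on nodes $1,\ldots,\ell$, which are initially
empty. A move places or removes one pebble. A move at node $1$ is always allowed.
A move at node $i>1$ is allowed if node $i-1$ carries a pebble. An \emph{erasure}
is a removal that violates this rule. The player wins by pebbling node $\ell$ and
then clearing the board. A play \emph{with $n$ pebbles} never has more than $n$
on the board. In the corresponding simulation, $\ell=T/S$, a pebble occupies $S$
bits, and an erasure destroys $S$ bits.

By \cite[Lemmas~1 and~2]{LV96}, a play with $n$ pebbles and no erasures can reach
node $2^n-1$ and no farther. Reversing time gives the following fact.
\begin{quote}
$(*)$ A position with a pebble on a node $v\ge2^n$ cannot be cleared with $n$
pebbles and no erasures.
\end{quote}
Note also that the restriction of a play to an interval of nodes is again a play,
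with the first node of the interval in the role of node $1$.

\begin{lemma}\label{lem.reach}
In a play with $n\ge1$ pebbles and $m$ erasures,
\begin{enumerate}
\item[(i)] the leftmost pebble is never beyond node $2^{n-1}+m2^{n-2}$;
\item[(ii)] no pebble is ever beyond node $2^n-1+m2^{n-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $n$. With one pebble only node $1$ can be reached, so let
$n\ge2$.

(i) Put $v_0=2^{n-1}$ and $\tau_0=0$. For as long as possible, let $\tau_{j+1}$
be the first time at which the leftmost pebble is beyond $v_j$, and let $v_{j+1}$
be its node. The move at time $\tau_{j+1}$ is a removal, and before it every
nonempty position has a pebble in $[1,v_j]$. So up to time $\tau_{j+1}$ the
interval $(v_j,v_{j+1}]$ holds at most $n-1$ pebbles. Let $e_j$ count the
erasures in this interval up to that time. By induction,
\[ v_{j+1}-v_j\le 2^{n-2}+e_j2^{n-3}\le(1+e_j)2^{n-2}. \]

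Next, there is a time in $[\tau_j,\tau_{j+1})$ at which $v_j$ is pebbled, and
from which until $\tau_{j+1}$ there is always a pebble beyond $v_j$. Indeed, if
the nodes beyond $v_j$ are all empty at some time in this period, take the time
just after the last such moment. Otherwise $j\ge1$ and we take $\tau_j$. From
that time on, $[1,v_j]$ is cleared with $n-1$ pebbles. Since $v_j\ge2^{n-1}$,
fact $(*)$ gives an erasure in $[1,v_j]$ during $(\tau_j,\tau_{j+1}]$. This
erasure is too late to count in $e_i$ for $i<j$, and too far left to count in
$e_i$ for $i\ge j$. Hence $\sum_j(1+e_j)\le m$, and (i) follows.

(ii) Let $v$ be the farthest node ever occupied by the leftmost pebble, and let
$m'$ count the erasures in $[1,v]$. Part (i), applied to this interval, gives
$v\le2^{n-1}+m'2^{n-2}$. There are never more than $n-1$ pebbles beyond $v$. By
induction they reach at most node $v+2^{n-1}-1+(m-m')2^{n-3}$, which is within
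the stated bound.
\end{proof}

\begin{theorem}[Exact pebbling trade-off]\label{thm.game}
Let $n\ge2$ and $m\ge1$. The game of length $\ell$ can be won with $n$ pebbles
and at most $m$ erasures if and only if $\ell<(m+3)2^{n-2}$.
\end{theorem}

\begin{proof}
For necessity we may assume $\ell\ge2^n$. By $(*)$, some erasure comes after node
$\ell$ is first pebbled. Lemma~\ref{lem.reach}(ii), applied to the play up to
that moment, gives $\ell\le2^n-1+(m-1)2^{n-2}$.

For sufficiency we adjust the two ends of the strategy of \cite{LV96,LTV98}. With
$j$ free pebbles one can leave a single pebble $2^{j-1}$ nodes ahead: reach the
preceding node with $j-1$ pebbles, place the last pebble, and undo the other
moves. In this way put a single pebble on node $2^{n-1}$. Then, $m-1$ times, put
a new pebble $2^{n-2}$ nodes ahead and erase the old one. Finally go $2^{n-1}-1$
nodes farther with the $n-1$ free pebbles, undo these last moves, and erase the
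remaining pebble. This wins the game of length $(m+3)2^{n-2}-1$, and by
restriction all shorter games.
\end{proof}

In particular, if $T\ge2^nS$ then every strategy with $n$ pebbles erases at least
\begin{equation}\label{eq.pebble}
4T/2^n-3S\ \ge\ T/2^n
\end{equation}
bits.

\section{Reversible Procedures}\label{sec.proc}

Reversible machines are multitape Turing machines as in \cite{Be73,Be89}. An
\emph{ordinary} machine is a deterministic multitape machine that need not be
reversible.

Fix the machine $M$ to be simulated. A \emph{checkpoint} lists the tape cells
available to the computation in a fixed-length code, with the scanned cells
marked, followed by the state. It has exactly $S\ge4$ bits, and the heads never
leave these cells. Once $M$ has halted, further steps change nothing.

\begin{definition}
A \emph{clean procedure} for a partial function $f$ is a reversible machine that
converts $z$ into $\langle z,f(z)\rangle$ whenever $f(z)$ is defined, with its
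work tapes blank before and after. Run backwards, it cancels $f(z)$.
\end{definition}

We let ordinary machines call clean procedures. The caller writes the argument on
one tape and receives the value on another. Its \emph{own time} is the number of
its own steps, plus the lengths of its input and of all arguments and values of
calls.

\begin{lemma}[Bennett]\label{lem.bennett}
(i) Suppose that an ordinary machine with calls computes $f$ in own time $u$.
Then $f$ has a clean procedure that executes each call twice and makes $O(u)$
further steps. Its space is $O(u)$ plus the largest space of a call.

(ii) Suppose that an ordinary machine without calls computes $f$ in time $u$ and
space $v\le u$, counting input and output. For every fixed $\delta>0$, the
function $f$ has a clean procedure with time $O(u^{1+\delta})$ and space
$O(v\log u)$.
\end{lemma}

\begin{proof}
Part (ii) is the main theorem of \cite{Be89}. Part (i) is the construction of
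\cite{Be73}: run the machine while recording each instruction on a history tape,
copy the output, and undo the run. Each call is executed once in each direction,
on the tapes of the called procedure.
\end{proof}

Bennett also observed that a string can be replaced reversibly by another if each
can be computed from the other \cite{Be73}. We need the iterated form.

\begin{lemma}[Chains]\label{lem.chain}
Let a string $z$ of length $O(s)$ determine strings $z_0,\ldots,z_m$ of length
$O(s)$, where $z_0$ and $m$ are computable from $z$ in $O(s)$ ordinary steps.
Suppose that there are clean procedures for
\[ (z,i,z_i)\mapsto z_{i+1}\qquad\mbox{and}\qquad(z,i,z_{i+1})\mapsto z_i
   \qquad(0\le i<m). \]
Then $z\mapsto z_m$ has a clean procedure that runs each of them once for every
$i$ and makes $O((m+1)s)$ further steps. Its space is $O(s)$ plus the largest
space of a call.
\end{lemma}

\begin{proof}
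Compute $m$ and $z_0$ by Lemma~\ref{lem.bennett}(i). For $i=0,\ldots,m-1$,
compute $z_{i+1}$, exchange it with $z_i$, and cancel $z_i$ by running the second
procedure backwards. The loop is reversible because it is entered exactly when
$i=0$ and left exactly when $i=m$. Finally cancel the counter against $m$, and
cancel $m$ using $z$.
\end{proof}

We call a chain \emph{growing} if $z_i$ is obtained from $z_{i+1}$ by deletions
that take $O(s)$ ordinary steps. Then Lemma~\ref{lem.bennett}(i) supplies the
second procedure, and only the first has to be described.

\section{Simulating One Tape}\label{sec.one}

In this section $M$ has a single tape. In one step it rewrites the scanned cell,
changes state, and moves its head by at most one cell.

\subsection{Windows and Crossing Sequences}

We shall simulate a piece of the tape in isolation, given the states in which the
head returns to it.

\begin{definition}
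A \emph{window} $X$ consists of the contents of cells $1,\ldots,w$, two lists of
states $L$ and $R$, and a head. The head is either on a cell and in some state,
or outside on the left, or outside on the right. The window has \emph{size} at
most $s$ if $w,|L|,|R|\le s$.

Whenever the head is outside on the left and $L$ is nonempty, the first state is
removed from $L$ and the head is put on cell $1$ in that state. This happens at
once and does not count as a step. The same rule holds on the right, with $R$ and
cell $w$. If the head is outside and the list on its side is empty, the window is
\emph{stuck}. Otherwise a \emph{step} executes the instruction of $M$, which may
take the head outside.
\end{definition}

To \emph{run $X$ for time $t$} is to make $t$ steps, or fewer if the window gets
stuck. Let $X^t$ be the resulting window and $e(X,t)$ the number of steps made.
For $1\le p<w$, \emph{cut} $p$ lies between cells $p$ and $p+1$. Its
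\emph{crossing sequence} lists the direction and the new state of each step of
the run that moves the head across it. For a set $P$ of cuts, let $c_P(X,t)$ be
the list of their crossing sequences from left to right, and let $N_P(X,t)$ be
the total number of entries. Clearly $N_P(X,t)\le t$.

\begin{definition}\label{def.query}
Let $b\le s$ be powers of two, with $s\ge2$. An \emph{$(s,b)$-query} is a tuple
$(X,t,P,Q)$, where $P$ and $Q$ are sets of cuts of the window $X$, such that
\begin{enumerate}
\item[(a)] $X$ has size at most $s$, and $t\le sb$;
\item[(b)] distinct cuts in $Q$ are at least $b$ apart;
\item[(c)] $N_Q(X,t)\le s$.
\end{enumerate}
Its \emph{answer} is $(X^t,\ e(X,t),\ N_P(X,t),\ c_Q(X,t))$. An
\emph{$(s,b)$-procedure} is a clean procedure that maps $(s,b)$-queries to their
answers. It has \emph{slowdown} $\omega\ge1$ if it takes at most $\omega sb$
steps.
\end{definition}

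Thus crossings of $P$ are counted and crossings of $Q$ are recorded. Sets of cuts
are written as bit vectors, $s$ and $b$ are supplied in unary, and other numbers
are binary. Queries and answers then have length $O(s)$.

Two consecutive runs combine in $O(s)$ ordinary steps: add the counts, and
concatenate the crossing sequences cut by cut. Also, an ordinary machine can run
a window directly in $O(s+t)$ steps and space $O(s)$, finding $X^t$, $e(X,t)$ and
$N_P(X,t)$. Here we use that a binary counter that only goes up, or only goes
down, costs amortized constant time.

\begin{lemma}\label{lem.direct}
(i) There is an $(s,1)$-procedure with space $O(s)$ and slowdown $O(\log^2s)$.

(ii) For every fixed $\delta>0$ there is a $(b,b)$-procedure with space
$O(b\log b)$ and slowdown $O(b^\delta)$.
\end{lemma}

\begin{proof}
(i) Since $t\le s$, Lemma~\ref{lem.bennett}(i) handles everything except sorting
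the crossings by cut. Divide the run into $O(\log^2s)$ phases of at most
$\lceil s/\log^2s\rceil$ steps. Let $z_i$ be the list of crossing sequences of
$Q$ after $i$ phases.

An ordinary machine can run $X$ from the start, list the crossings of $Q$ in
phase $i+1$ with their cut numbers in binary, and sort them by a stable merge
sort. There are $O(s/\log^2s)$ items of $O(\log s)$ bits, so this takes $O(s)$
steps. One pass then appends these crossings to the sequences in $z_i$, or strips
them from those in $z_{i+1}$. The pass finds the cuts by counting down the
differences of consecutive cut numbers, and takes $O(s)$ steps. Now apply
Lemmas~\ref{lem.bennett}(i) and~\ref{lem.chain}.

(ii) By condition (b), $Q$ has at most one element. So a direct run finds the
whole answer in time $O(b^2)$ and space $O(b)$. Apply
Lemma~\ref{lem.bennett}(ii).
\end{proof}

\subsection{Replaying the Past}

For $0\le o<b$, let $G_o$ be the set of cuts congruent to $o$ modulo $b$. We call
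$o$ an \emph{offset}. Once the crossing sequences of $G_o$ are known, a query
about a wide window reduces to queries about narrow ones.

\begin{lemma}[Replay]\label{lem.replay}
Let $2\le b\le s$ be powers of two with $b\ge\log s$. Suppose that there is a
$(b,b)$-procedure with space $\sigma$ and slowdown $\omega$. Then there is a
clean procedure that answers an $(s,b)$-query $(X,t,P,Q)$ when it is also given
an offset $o$ with $N_{G_o}(X,t)\le s$, and the list $c_{G_o}(X,t)$. It uses
space $\sigma+O(s)$ and time $O(\omega sb\log s)$.
\end{lemma}

\begin{proof}
We first deal with condition (c) for the narrow windows.

\begin{claim}\label{claim.cap}
Let $(Y,u,P',Q')$ satisfy conditions (a) and (b) for a $(b,b)$-query. Let
$u'\le u$ be largest with $N_{Q'}(Y,u')\le b$. A clean procedure finds the answer
to $(Y,u',P',Q')$ in space $\sigma+O(b)$ and time $O(\omega b^2\log b)$. If
$u'<u$, then $N_{Q'}(Y,u')=b$.
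\end{claim}

\begin{proof}
For every $u''\le u$, the tuple $(Y,u'',Q',\emptyset)$ is a $(b,b)$-query, and
its answer contains $N_{Q'}(Y,u'')$. Binary search therefore finds the bits of
$u'$ by a growing chain of length $O(\log b)$. One more call gives the answer.
The last assertion holds because a step adds at most one crossing.
\end{proof}

The cuts in $G_o$ divide the cells of $X$ into at most $s/b+1$ \emph{blocks} of
width at most $b$. For each block $B$ define a window $X_B$ as follows. Its cells
are those of $B$. Its head is that of $X$ if this lies in $B$, and is otherwise
outside on the appropriate side. Its left list consists of the states of the
rightward crossings of the cut at the left end of $B$; for the first block it is
$L$. Its right list is defined symmetrically.

A head that leaves a block can return only through the same side. By induction on
time, the first $t_B$ steps of $X_B$ are therefore exactly the $t_B$ steps that
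the run of $X$ makes with its head in $B$.

Let $B^*$ be the block containing the head of $X^t$. If that head is outside, let
$B^*$ be the end block on its side. We can read off $B^*$ from the given data:
the head ends to the right of a cut exactly when the last crossing is rightward,
or there is no crossing and the head started on the right. For $B\ne B^*$, the
window $X_B$ is stuck after exactly $t_B$ steps, since its head is then outside
on the side facing $B^*$ and the list on that side is used up.

So we run each $X_B$ with $B\ne B^*$ until it is stuck, which reveals $t_B$. Then
we run $X_{B^*}$ for time $t-\sum_{B\ne B^*}t_B$. This makes exactly $t_{B^*}$
steps, because if $X$ gets stuck early then so does $X_{B^*}$. The head of $X^t$
is the final head of $X_{B^*}$. Its cells come from all the blocks, and its lists
come from the two end blocks. Counts and crossing sequences for cuts inside
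blocks come from these runs, and those for cuts in $G_o$ are given. This yields
the whole answer.

Each block is run in \emph{pieces}. A piece is one call of
Claim~\ref{claim.cap} on the current window of the block, with both lists
truncated to their first $b$ entries, and with $P$ and $Q$ restricted to the cuts
inside the block. The time bound is $b^2$; for $B^*$ it is the remaining time if
that is smaller. After the call we discard the used entries from the full lists
and continue. A piece that is not the last of its block has done one of three
things.
\begin{enumerate}
\item It has made $b^2$ steps. There are at most $t/b^2\le s/b$ such pieces.
\item It has used up a truncated list, and so consumed $b$ entries. All the lists
together have at most $|L|+|R|+N_{G_o}(X,t)\le3s$ entries, so there are at most
$3s/b$ such pieces.
\item It has recorded $b$ crossings of $Q$. There are at most $s/b$ such pieces.
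\end{enumerate}
Hence there are at most $7s/b$ pieces in all.

Let an ordinary machine organize these calls. Building the lists and assembling
the answer take a constant number of passes over $O(s)$ symbols. Handling a piece
takes $O(b+\log s)=O(b)$ steps, as the lists are read sequentially. By condition
(b), a block has at most one cut of $Q$ inside it, so the crossings recorded by
its pieces are simply concatenated. The own time is thus $O(s)$, and
Lemma~\ref{lem.bennett}(i) gives the stated bounds.
\end{proof}

The next lemma is the central step. It obtains the offset and the crossing
sequences needed for a replay, and it leaves no garbage.

\begin{lemma}[Extension]\label{lem.extend}
Let $2\le r\le b\le s$ be powers of two with $b\ge\log s$. Suppose that there are
\begin{itemize}
\item an $(s,b/r)$-procedure, called \emph{short}, with space $\sigma_1$ and
slowdown $\omega_1$;
\item a $(b,b)$-procedure, called \emph{narrow}, with space $\sigma_2$ and
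slowdown $\omega_2$.
\end{itemize}
Then there is an $(s,b)$-procedure with space $\max(\sigma_1,\sigma_2)+O(s)$ and
slowdown
\[ O(\omega_1\log s+\omega_2r^2\log^2s). \]
The constants depend only on $M$. Apart from the two given procedures, one
program serves for all $r,b,s$.
\end{lemma}

\begin{proof}
Fix an $(s,b)$-query $(X,t,P,Q)$. It stays in memory throughout. Put
$t_i=\min(t,isb/r)$ for $0\le i\le r$, so that $t_0=0$ and $t_r=t$.

For each $i$ we define an offset $o_i$ by bisection. For a set $J$ of offsets,
write $G_J=\bigcup_{o\in J}G_o$. Start with $J=\{0,\ldots,b-1\}$. Repeatedly
replace $J$ by its lower or upper half, whichever gives the smaller value of
$N_{G_J}(X,t_i)$, taking the lower half in case of a tie. After $\log b$ rounds
one offset $o_i$ remains, and
\begin{equation}\label{eq.light}
N_{G_{o_i}}(X,t_i)\le t_i/b\le s .
\end{equation}

The \emph{summary} $D_i$ consists of $o_i$ and $c_{G_{o_i}}(X,t_i)$, with $i$
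commas inserted in each crossing sequence. The $j$th comma marks how far that
sequence had grown at time $t_j$. There are at most $s$ crossings by
(\ref{eq.light}), and at most $r\cdot s/b\le s$ commas. So $D_i$ has length
$O(s)$. It is determined by the query and $i$, however it is computed.

\begin{claim}\label{claim.ask}
Given $D_i$, an $(s,b)$-query of the form $(X,t_j,P',Q')$ can be answered by one
replay if $j\le i$, and by one replay and one short call if $j=i+1$. The
remaining work takes $O(s)$ ordinary steps.
\end{claim}

\begin{proof}
For $j\le i$, cut off the sequences of $D_i$ at their $j$th commas to get
$c_{G_{o_i}}(X,t_j)$. Then apply Lemma~\ref{lem.replay} with the narrow
procedure. For $j=i+1$, first answer $(X,t_i,P',Q')$ in this way. Then
$(X^{t_i},t_{i+1}-t_i,P',Q')$ is an $(s,b/r)$-query. Give it to the short
procedure, and combine the two answers.
\end{proof}

\begin{claim}\label{claim.move}
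Let $0\le i,i'\le r$ with $i'=i\pm1$. A clean procedure computes $D_{i'}$ from
$D_i$ with $O(r+\log s)$ replays and $O(\log s)$ short calls. Apart from these it
uses $O(s)$ space and $O((r+\log s)s)$ steps.
\end{claim}

\begin{proof}
First find the bits of $o_{i'}$ by carrying out the bisection. This is a growing
chain of length $\log b$. Each link asks two queries of the form
$(X,t_{i'},G_J,\emptyset)$.

Next, for $j=1,\ldots,i'$, ask the query $(X,t_j,\emptyset,G_{o_{i'}})$. It
satisfies condition (b) by the definition of $G_o$, and condition (c) by
(\ref{eq.light}). Append the newly found part of each crossing sequence, followed
by a comma. This too is a growing chain, since a link is undone by deleting the
last comma-terminated part of each sequence. It ends with $D_{i'}$.

All these queries are answered by Claim~\ref{claim.ask}. Only those with index
$i+1$ need the short procedure, and there are at most $2\log b+1$ of them.
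Lemmas~\ref{lem.bennett}(i) and~\ref{lem.chain} are nested to constant depth, so
they multiply the number of calls by a constant.
\end{proof}

The summary $D_0$ consists of offset $0$ and empty sequences. By
Claim~\ref{claim.move}, Lemma~\ref{lem.chain} applies to the chain
$D_0,D_1,\ldots,D_r$ and gives a clean procedure for $D_r$. One more replay
answers the original query, and Lemma~\ref{lem.bennett}(i) makes the composition
clean.

Altogether there are $O(r\log s)$ short calls, each of time at most
$\omega_1sb/r$. There are $O(r(r+\log s))=O(r^2\log s)$ replays, each of time
$O(\omega_2sb\log s)$. These bounds dominate the remaining work, and division by
$sb$ gives the slowdown. At any moment at most one short or narrow call is
active, below a constant number of layers that hold $O(s)$ bits each. This gives
the space bound.
\end{proof}

\subsection{Quadratic Time in Linear Space}

\begin{theorem}[One-tape segments]\label{thm.one}
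Let $M$ have one tape, and fix $\epsilon>0$. There is a clean procedure that,
given an $S$-bit checkpoint and a number $t\le S^2$, computes the checkpoint $t$
steps later in space $O(S)$ and time $O((t+S)S^\epsilon)$.
\end{theorem}

\begin{proof}
Bounded values of $S$ are covered by Lemma~\ref{lem.bennett}(i). So let $S$ be
large, and round it up to a power of two. Fix an integer
$K\ge\max(2,6/\epsilon)$ and put $\delta=1/K$. Let $\lambda$ and $\rho$ be the
least powers of two with $\lambda\ge\log S$ and $\rho\ge S^\delta$. For large $S$
we have $4\le\lambda\le\rho\le S/\lambda^2$. Below, $s$ ranges over the powers of
two from $S/\lambda$ to $S$.

\begin{claim}\label{claim.thin}
For every power of two $b$ with $\rho\le b\le s/\lambda$, there is an
$(s,b)$-procedure with space $O(s)$ and slowdown $O(S^{4\delta})$.
\end{claim}

\begin{proof}
Put $b_j=\min(\rho^j,b)$. This sequence climbs from $1$ to $b$ in at most $K$
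stages. Start with the $(s,1)$-procedure of Lemma~\ref{lem.direct}(i). Pass from
$(s,b_{j-1})$ to $(s,b_j)$ by Lemma~\ref{lem.extend}, with $r=b_j/b_{j-1}$. Its
hypotheses hold because $2\le r\le\rho\le b_j$ and $\rho\ge\log s$.

Take the narrow procedure from Lemma~\ref{lem.direct}(ii). Its slowdown is
$O(S^\delta)$, and its space is $O(b_j\log b_j)=O(s)$ because $b_j\le s/\lambda$.
Since $K$ is constant, the final space is $O(s)$, and the final slowdown is
$O(S^\delta\rho^2\log^{K+2}S)=O(S^{4\delta})$.
\end{proof}

\begin{claim}\label{claim.square}
There is an $(S,S)$-procedure with space $O(S)$ and slowdown $O(S^{5\delta})$.
\end{claim}

\begin{proof}
We construct $(s,s)$-procedures recursively, with space $\sigma(s)$ and slowdown
$\omega(s)$. For $s=S/\lambda$, Lemma~\ref{lem.direct}(ii) gives
$\sigma(s)=O(S)$ and $\omega(s)=O(S^\delta)$.

For larger $s$, apply Lemma~\ref{lem.extend} with $b=s/2$ and $r=\lambda/2$. The
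short procedure is the $(s,s/\lambda)$-procedure of Claim~\ref{claim.thin}. The
narrow procedure is the $(s/2,s/2)$-procedure. We obtain an $(s,s/2)$-procedure,
and two consecutive calls of it answer an $(s,s)$-query. Hence, for a constant
$c\ge1$,
\[ \sigma(s)\le\sigma(s/2)+cs,\qquad
   \omega(s)\le c\lambda^4\bigl(S^{4\delta}+\omega(s/2)\bigr). \]
The first recurrence gives $\sigma(S)=O(S)$. There are only
$\log\lambda=O(\log\log S)$ levels, so the second gives
\[ \omega(S)\le(2c\lambda^4)^{\log\lambda}\,O(S^{4\delta})
   =2^{O((\log\log S)^2)}S^{4\delta}=O(S^{5\delta}). \]

All levels run the same program, and they can share a fixed set of tapes. Before
a recursive call, the $O(s)$ symbols held by the current level are moved to a
stack tape, with the head positions marked and the return point noted. Afterwards
they are moved back. This is reversible and costs $O(s)$ steps and space per
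call, which the recurrences absorb.
\end{proof}

A checkpoint is a window of size at most $S$ with empty lists, and we take
$P=Q=\emptyset$. If $t\le S^2/\lambda$, use Claim~\ref{claim.thin} with $s=S$ and
the least power of two $b\ge\max(\rho,t/S)$. The time is
$O(S^{4\delta}Sb)=O((t+S)S^{5\delta})$. Otherwise use Claim~\ref{claim.square}.
The time is then $O(S^{2+5\delta})=O(tS^{6\delta})$.
\end{proof}

\section{Simulating Many Tapes}\label{sec.many}

With several heads, a block of tape can no longer be replayed from the crossings
at its ends. We pebble a graph of dependencies instead.

In the reversible pebble game on a directed acyclic graph, a pebble may be placed
on a node, or removed from it, whenever all its immediate predecessors carry
pebbles. Dymond and Tompa \cite{DT85} proved that their two-person game on a
graph with $N$ nodes and bounded indegree can be won in $O(N/\log N)$ rounds.
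Chan \cite{Ch13} proved that the optimal number of rounds equals the optimal
number of reversible pebbles; see also \cite[Section~2.4]{CLNV15}. Together these
results give the following.

\begin{lemma}[Dymond--Tompa, Chan]\label{lem.dt}
Fix $d$. In every directed acyclic graph with $N\ge2$ nodes and indegree at most
$d$, and for every node $v$, some reversible play with $O(N/\log N)$ pebbles
leads from the empty position to the position $\{v\}$.
\end{lemma}

The lemma says nothing about the length of the play. We apply it to graphs with
about $\sqrt{\log S}$ nodes, for which even $2^N$ moves are affordable.

\begin{theorem}[Multitape segments]\label{thm.many}
Let $M$ have any fixed number of tapes. There is a clean procedure that, given an
$S$-bit checkpoint $x$ and a number $t\le S\lceil\log\log S\rceil$, computes the
checkpoint $t$ steps later in space $O(S)$ and time $S^{1+o(1)}$.
\end{theorem}

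\begin{proof}
Let $M$ have $a$ tapes. As before we may take $S$ large. Put
\[ N=\lfloor\sqrt{\log S}\rfloor,\qquad
   \beta=\lceil S\lceil\log\log S\rceil/N\rceil=O(S\log N/N). \]
Divide the run into $N$ \emph{epochs}, where epoch $v$ ends at time
$\min(t,v\beta)$. Divide each tape into at most $N$ blocks of $\beta$ cells, the
last possibly shorter.

An \emph{itinerary} $\pi$ names one block for each epoch and each tape. The
\emph{true} itinerary names the blocks that contain the heads at the start of
each epoch. There are at most $N^{aN}=S^{o(1)}$ itineraries. Given $\pi$, call a
block \emph{active} in an epoch if it is named for that epoch or is adjacent to
such a block. Heads that start an epoch in the named blocks stay within its
active blocks until it ends.

Define a graph $H_\pi$ on the epochs. The predecessors of $v$ are $v-1$, if
$v>1$, and, for each block active in $v$, the last earlier epoch in which that
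block is active, if there is one. The indegree is at most $3a+1$.

Each node $v$ gets a \emph{value}. It is $\bot$ if some predecessor has value
$\bot$. Otherwise take the state and head positions from the value of $v-1$, or
from $x$ if $v=1$. If the heads are not in the blocks named for $v$, the value is
again $\bot$. If they are, take each active block from the corresponding
predecessor, or from $x$ if it was not active before, and run the epoch. The
value then consists of the resulting state, head positions and active blocks.

A value has $O(\beta)$ bits. It is computable in $O(S)$ ordinary steps from $x$,
$t$, $\pi$ and the values of the predecessors. By induction on $v$, the value of
$v$ differs from $\bot$ exactly when $\pi$ is true for epochs $1,\ldots,v$, and
in that case it agrees with the actual computation.

\begin{claim}\label{claim.value}
Given $x,t,\pi$ and $v$, a clean procedure computes the value of $v$ in space
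$O(S)$ and time $O(2^NS)$.
\end{claim}

\begin{proof}
Consider the plays on $H_\pi$ that lead from the empty position to $\{v\}$ with
the fewest pebbles. Choose the lexicographically first among the shortest of
them. It has fewer than $2^N$ moves, and by Lemma~\ref{lem.dt} it uses
$O(N/\log N)$ pebbles. An ordinary machine finds it by breadth-first search over
the $2^N$ positions, in $2^{O(N)}=O(S)$ steps.

Let $z_i$ list the nodes pebbled after $i$ moves, with their values. Its length
is $O(\beta N/\log N)=O(S)$. The lists $z_i$ and $z_{i+1}$ differ in one node,
whose predecessors occur in both. So each list is computable from the other in
$O(S)$ ordinary steps. Apply Lemmas~\ref{lem.bennett}(i) and~\ref{lem.chain}.
\end{proof}

Use a growing chain to record one bit for every itinerary, telling whether node
$N$ has value $\bot$. These $S^{o(1)}$ bits identify the true itinerary. Then use
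a second growing chain to collect the final contents of the at most $aN$ blocks.
Each is taken from the last epoch in which the block is active, or from $x$ if
there is none. The final state and head positions are in the value of node $N$.
Lemma~\ref{lem.bennett}(i) combines these stages into one clean procedure. By
Claim~\ref{claim.value}, its space is $O(S)$ and its time is
$O(N^{aN}2^NS)=S^{1+o(1)}$.
\end{proof}

\section{Trading Space for Energy}\label{sec.trade}

It remains to run Bennett's recursion \cite{Be89} on the longer segments. We give
it in a form that keeps track of the leading constant in the space bound.

\begin{lemma}\label{lem.iterate}
Fix an integer $k\ge2$. Let $f$ map $S$-bit strings to $S$-bit strings, and let
it have a clean procedure with space $O(S)$ and time $\theta\ge S$. Then the
$k^n$-fold iterate of $f$ has a clean procedure with time $O((2k-1)^n\theta)$
that uses $(k-1)nS+O(S+n)$ bits.
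\end{lemma}

\begin{proof}
Keep a stack of $S$-bit registers on a binary tape. Procedure $F_j$ reads the top
register $y$ and pushes $f^{k^j}(y)$. For $F_0$ use the given procedure. Procedure
$F_{j+1}$ is as follows.
\begin{enumerate}
\item Run $F_j$ $k$ times. The stack now ends in $y,y_1,\ldots,y_k$.
\item Rotate these registers to $y_k,y,y_1,\ldots,y_{k-1}$.
\item Run $F_j$ backwards $k-1$ times. The stack now ends in $y_k,y$.
\item Exchange the top two registers.
\end{enumerate}
Each call of $F_j$ has at most $k-1$ of these registers below its argument. So
$F_n$ uses at most $(k-1)n+2$ registers, and $O(n)$ bits control the recursion.
Procedure $F_{j+1}$ makes $2k-1$ calls and $O(S)$ other steps, which gives the
time bound.
\end{proof}

Suppose that $M$ halts within $T$ steps, where $S\le T\le2^S$. The upper bound is
no restriction, because a halting computation never repeats a checkpoint. A
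\emph{simulator} receives the initial checkpoint, $T$, and a parameter $n$ with
$0\le n\le S$. It must end with these data, the final checkpoint, and nothing
else. All its steps are reversible, except for \emph{erasures}, each of which
resets one bit to $0$.

\begin{theorem}[Space-irreversibility trade-off]\label{thm.main}
Fix a deterministic Turing machine $M$, a real $\epsilon>0$ and an integer
$k\ge2$. Let $g=S$ if $M$ has one tape, and $g=\log\log S$ otherwise. There is a
multitape simulator that, for all $S,T,n$ as above,
\begin{enumerate}
\item[(i)] uses at most $(k-1)nS+O(S)$ bits of space;
\item[(ii)] erases at most $T/(k^ng)$ bits, and none if $T\le k^ngS$;
\item[(iii)] runs in time $O((2-1/k)^nS^\epsilon T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $t=\min(T,\lceil g\rceil S)$, so that $t\ge S$. Let $f$ advance a checkpoint
by $t$ steps. By Theorem~\ref{thm.one} or Theorem~\ref{thm.many}, $f$ has a clean
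procedure with space $O(S)$ and time $O(tS^\epsilon)$.

Let $n'$ be the least integer $j\ge0$ with $k^jt\ge T$, or $n$ if that is
smaller. Put $\Delta=k^{n'}t$, so that $\Delta\le kT$. The simulator works in
$m=\lceil T/\Delta\rceil$ rounds. In each round it advances the current
checkpoint by $\Delta$ steps, using Lemma~\ref{lem.iterate}. In each round but
the first it then erases the checkpoint from which the round started. Going past
time $T$ is harmless, since $M$ has halted by then.

The number $\Delta$ and the count of simulated steps have $O(S)$ bits. They are
maintained by multiplications by $k$ and additions of $\Delta$, done reversibly
in place. At the end they are cancelled by running this arithmetic backwards.
This takes $O((n'+m)S)=O(T)$ steps.

Part (i) follows from Lemma~\ref{lem.iterate}, as $n'\le n\le S$. For (ii), the
number of erased bits is $(m-1)S$. If $m>1$, then $n'=n$ and $t\ge gS$. In that
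case $T>\Delta\ge k^ngS$, and $(m-1)S<TS/\Delta\le T/(k^ng)$. For (iii), the
rounds take time
\[ O\bigl(m(2k-1)^{n'}tS^\epsilon\bigr)
   =O\bigl((2-1/k)^{n'}m\Delta S^\epsilon\bigr), \]
and $m\Delta\le T+\Delta\le(k+1)T$.
\end{proof}

To compare this with the pebble game at equal space, take $k=2$. Let $c$ be an
integer such that the term $O(S)$ in (i) is at most $cS$. For $n\ge c$, the
simulator with parameter $n-c$ fits in $nS$ bits and erases at most
$2^cT/(2^ng)$ bits. By (\ref{eq.pebble}), whenever the pebble game has to erase
at all in this space, it erases at least $g/2^c$ times that bound. In the
parameters used by Li and Vit\'anyi, the result reads as follows.

\begin{corollary}
Let $T=(2^n-1)S$ and $1\le j\le n-\max(c,2)$. In space $(n-j)S$, the best
pebbling strategy erases exactly $(2^{j+2}-3)S$ bits. In the same space, the
simulator of Theorem~\ref{thm.main} erases at most $2^{j+c}S/g$ bits, and none if
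$j\le\log g-c$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm.game} with $n-j$ pebbles, and Theorem~\ref{thm.main} with
$k=2$ and parameter $n-j-c$.
\end{proof}

So for a one-tape machine, $\log S-O(1)$ checkpoints are saved without erasing
anything. Beyond that, the simulator erases $O(1)$ bits for each whole checkpoint
erased in the game.

\begin{corollary}[Simulation without erasure]\label{cor.rev}
Fix $M$ and $\epsilon>0$, and let $g$ be as in Theorem~\ref{thm.main}. A
reversible multitape machine simulates $M$ in time $O(T^{1+\epsilon})$ and space
\[ O\Bigl(S\log\Bigl(2+\frac{T}{gS}\Bigr)\Bigr). \]
The space is $O(S)$ for one-tape machines with $T\le S^2$, and for multitape
machines with $T\le S\log\log S$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm.main} with $\epsilon/2$, with $k$ so large that
$k^{\epsilon/2}\ge2$, and with the least $n\ge0$ such that $k^ngS\ge T$. Then
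nothing is erased, and $(2-1/k)^n\le(k^n)^{\epsilon/2}=O(T^{\epsilon/2})$.
\end{proof}

The conjecture of \cite{LTV98} demands space $S\log S$ for one-tape computations
with $T=S^2$, and space $S\log\log\log S$ for multitape computations with
$T=S\log\log S$. By Corollary~\ref{cor.rev} it fails in both models by an
unbounded factor, even if the simulator is limited to time $O(T^{1+\epsilon})$.

For long computations the improvement in erasures remains a factor of order $g$,
but the saving in space is only additive. If $T\ge S^{2+\gamma}$ for one tape, or
$T\ge S^{1+\gamma}$ for several tapes, with $\gamma>0$ fixed, our space bound
without erasure is still of order $S\log T$. We do not know whether a polynomial
time simulation can do better there.

\end{document}
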